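# On finite-time temperature transitions in variable pipe flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear one-dimensional model of a plug flow exchanging heat with the pipe wall is considered. The heat transfer coefficients are constant, the velocity lies between positive bounds, and the inlet temperature is an unconstrained input. At constant flow rate, no input transfers the pipe from one steady state to another in finite time. It is shown that every flow change of finite duration, however small or smooth, removes this obstruction if the input may act from more than one residence time before the change until after its end. For a fixed control window and a change of fixed shape and size $\varepsilon$, the least input amplitude is $\varepsilon^{-1/2+o(1)}$, whatever the shape. For changes of bounded variation, exact controllability in $L^2\times H^1$ holds if and only if the velocity has a jump. In contrast, a sustained analytic periodic pulsation admits no finite-time transition between distinct periodic regimes.

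## 1. Introduction

The heat stored in a pipe wall slows down every change of operating point in heating grids, cooling loops and catalysts. Control-oriented models describe this effect by a transport delay combined with a filter [1, 2]. Wurm, Bachler and Woittennek [1] showed that such a separation is exact for variable flow, with an infinite-dimensional filter. At constant flow, the transfer function of this filter has an essential singularity, and the wall never settles exactly at a new steady state. The question studied here is whether a variation of the flow rate can make it settle.

Flow rates have been used for motion planning in solar collectors by means of a change of the time variable [3]. Such a change does not make the model of [1] time-invariant. Moreover, the wall has zero characteristic speed. Systems of this kind are exactly controllable with distributed inputs [4], whereas boundary inputs meet obstructions [5] and require conditions on the initial and final states (see the account in [6]). Recent feedback designs for constant speeds give exponential [7] or asymptotic [6] stability. Coron, Glass and Wang [8] use the return method to move a vanishing speed away from zero. They ask, in a quasilinear setting, whether boundary controllability is possible when a speed vanishes identically [8, Remark 1.2]. Related obstructions in viscoelasticity are removed by moving the actuator [9].

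No result seems to be available on the effect of a time-dependent transport speed with a fixed boundary actuator. For a prescribed positive velocity that changes during a bounded time interval only, three results are obtained:

1. Every such change permits finite-time transitions between steady states (Theorem 1).
2. For small changes of fixed shape and a fixed control window, the required input amplitude is the inverse square root of the size of the change, up to a subpolynomial factor (Theorem 2).
3. Among changes of bounded variation, exactly those with a jump give exact controllability in $L^2\times H^1$ (Theorem 3). This is a linear time-varying example of the kind asked for in [8].

Section 2 recalls the model. The transitions are constructed in Section 3, and their amplitude is determined in Section 4. Section 5 treats jumps, periodic flows and an explicit example.

## 2. Pipe Model

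### 2.1 Partial-differential description

With temperatures measured from a constant ambient value, the model of [1] reads

$$
\partial_tT_{\rm m}+v(t)\partial_zT_{\rm m}=h_1(T_{\rm w}-T_{\rm m}),\qquad 
\partial_tT_{\rm w}=h_2T_{\rm m}-bT_{\rm w} \tag{1}
$$

for $0<z<l$. Here $T_{\rm m}$ and $T_{\rm w}$ are the medium and wall temperatures, $h_1,h_2>0$, and $b=h_2+h_3$ with loss coefficient $h_3\ge0$. The velocity $v$ is measurable and lies between positive bounds. The input is $T_{\rm m}(0,t)$.

### 2.2 Delayed description

Introduce the *throughput* $x=\int_0^tv$ and put $w(x)=1/v(t)$, so that $t=\Theta(x):=\int_0^xw$. A portion of fluid keeps its label $\xi=x-z$. Let $m(z,\xi)$ and $p(z,\xi)$ denote the medium and wall temperatures. Up to the parametrization of time, these are the delayed temperatures of [1]. They satisfy

$$
\partial_zm=h_1w(\xi+z)(p-m),\qquad \partial_\xi p=w(\xi+z)(h_2m-bp),\qquad m(0,\xi)=u(\xi). \tag{2}
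$$

The state of (2) is the *profile* $p(\cdot,\xi)$. For $M=e^{h_1\Theta(\xi+z)}m$ and $P=e^{b\Theta(\xi+z)}p$ one obtains

$$
\partial_zM=k_1(\xi+z)P,\qquad \partial_\xi P=k_2(\xi+z)M, \tag{3}
$$

where $k_1=h_1we^{(h_1-b)\Theta}$ and $k_2=h_2we^{(b-h_1)\Theta}$. On a bounded interval of labels starting at $\xi_0$, Picard iteration yields a unique solution, with

$$
\|p\|_\infty\le C\big(\|p(\cdot,\xi_0)\|_\infty+\|u\|_{L^1}\big). \tag{4}
$$

For bounded data, it also yields Lipschitz dependence on $w$ in the supremum norm. Complex solutions are used freely, since real parts may be taken at the end.

### 2.3 Transition problem

A *flow change* is a function $w$ that is not almost everywhere constant and satisfies

$$
w(x)=w_-\quad(x<0),\qquad w(x)=w_+\quad(x>d)
$$

for some $d\ge0$. Both $w_-=w_+$ and a single step ($d=0$) are allowed. For an arbitrary margin $\delta>0$, the input acts on the window

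$$
I=[\xi_0,\xi_1]=[-l-\delta,\ d+\delta].
$$

The labels in $[\xi_0,-l]$ see only the flow $w_-$, and those in $[d,\xi_1]$ see only $w_+$.

Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $h_1,h_2,h_3,l,d,\delta$ and the bounds of $w$.

## 3. Finite-Time Transitions

### 3.1 Constant flow rate

For constant $w$, profiles are expanded as

$$
f=\sum_{j\ge0}f_j\psi_j,\qquad \psi_j(z)=e^{-h_1wz}\frac{(h_1wz)^j}{j!},\qquad [f]_\rho=\sup_j|f_j|\rho^{-j}.
$$

The norm $[f]_\rho$ is finite for some $\rho$ exactly when $f$ extends to an entire function of exponential type. Moreover, $\|f\|_\infty\le e^{h_1wl\rho}[f]_\rho$.

System (2) is solved by $p=\sum p_j\psi_j$ and $m=\sum p_{j-1}\psi_j$, where

$$
p_j'=w(h_2p_{j-1}-bp_j),\qquad p_{-1}=u.
$$

This is the sequence of low-pass filters appearing in [1]. Starting from zero, the profile $g$ reached at $\xi$ after an interval of length $L$ has the coefficients

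$$
g_j=\frac{(h_2w)^{j+1}}{j!}\int_0^Ly^je^{-bwy}u(\xi-y)\,dy,\qquad |g_j|\le \frac{C_L^{j+1}}{j!}\|u\|_{L^1}. \tag{5}
$$

The steady profile for $u\equiv c$ has the coefficients $c\,r_0^{j+1}$, where $r_0=h_2/b$. The difference of two distinct steady profiles therefore violates (5). This recovers the obstruction: at constant flow, there is no finite-time transition between them.

Finitely many coefficients can, however, be prescribed.

**Lemma 1.** *There is a constant $A\ge1$ with the following property. Let the flow be constant, and let $n\ge1$, $\rho\ge1/n$ and $[f]_\rho\le1$. Then an input with $\|u\|_\infty\le(An\rho)^n$ leads from zero, within an interval of length $\delta$, to a profile $g$ with*

$$
[f-g]_{\rho'}\le(A\rho/\rho')^n\qquad\text{for all }\rho'\ge A\rho .
$$

*Proof.* By (5), the conditions $g_j=f_j$ for $j<n$ prescribe the first $n$ moments of $e^{-bwy}u(\xi-y)$ on $[0,\delta]$. Their moduli are at most $C^{j+1}j!\rho^j\le(Cn\rho)^n$.

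Choose this function to be a polynomial of degree less than $n$. The orthonormal Legendre polynomial of degree $k$ on $[0,\delta]$ has supremum norm and absolute coefficient sum at most $C^{k+1}$. Expansion in these polynomials gives $\|u\|_\infty\le(Cn\rho)^n$.

For $j\ge n$, one has $j!\ge(n/e)^j$ and $(Cn\rho)^n\le(Cn\rho)^j$. Hence (5) gives $|f_j-g_j|\le(A\rho)^j$, and the claim follows. ∎

The exponential solutions at constant flow are the *modes*

$$
\begin{pmatrix}m\\p\end{pmatrix}=\begin{pmatrix}1\\r\end{pmatrix}e^{\zeta(r)z+\lambda(r)\xi},\qquad 
\zeta(r)=h_1w(r-1),\quad \lambda(r)=w\Big(\frac{h_2}{r}-b\Big),
$$

with $r\in\mathbb C\setminus\{0\}$. Their profiles are multiples of $e_r=e^{\zeta(r)z}=\sum r^j\psi_j$, and $[e_r]_\rho\le1$ for $|r|\le\rho$. With $f^\sharp(r)=\sum f_jr^{-j}$, Cauchy's formula gives

$$
f=\oint_{|r|=R}f^\sharp(r)\,e_r\,\frac{dr}{2\pi ir},\qquad |f^\sharp(r)|\le2[f]_{R/2}\quad(|r|=R). \tag{6}
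$$

### 3.2 Variable flow rate

The velocity does not depend on $z$, so spatial wave numbers are preserved when it varies. Indeed, $(m,p)^T=e^{\sigma z}Y(\xi+z)$ solves (2) if

$$
Y'=(w(x)H-\sigma D)Y,\qquad H=\begin{pmatrix}-h_1&h_1\\h_2&-b\end{pmatrix},\quad D=\begin{pmatrix}1&0\\0&0\end{pmatrix}. \tag{7}
$$

Let $\Phi(x,y;\sigma)$ be the transition matrix of (7). At constant flow, the mode $r$ has the wave number

$$
\sigma(r)=\zeta(r)-\lambda(r)=w\big(h_1r-h_2/r+b-h_1\big),
$$

which it shares with the mode $r^*=-h_2/(h_1r)$. By Lemma 1, modes with small $|r|$ are cheap to approximate. The construction rests on the fact that a flow change converts part of such a mode into its partner with large $|r|$.

Indices $\pm$ refer to $w_\pm$. For $|r|\ge R_0$, with $R_0$ large, let $s=s(r)$ be the root of smaller modulus of $\sigma_-(s)=\sigma_+(r)$. It is holomorphic in $r$, and $|s|,|r^*|\le C_0/|r|$ with a constant $C_0\ge1$. Define $\alpha$ and the *conversion coefficient* $\beta$ by

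$$
\Phi\big(d,0;\sigma_+(r)\big)\begin{pmatrix}1\\s\end{pmatrix}
=\alpha(r)\begin{pmatrix}1\\r^*\end{pmatrix}+\beta(r)\begin{pmatrix}1/r\\1\end{pmatrix}. \tag{8}
$$

Let $S_r$ be the solution of (2) with $\sigma=\sigma_+(r)$ and $Y(0)=(1,s)^T$. Its profiles are

$$
p(\cdot,-l)=s\,e^{-\lambda_-(s)l}e_s^-,\qquad
p(\cdot,\xi_1)=\alpha r^*e^{\lambda_+(r^*)\delta}e^+_{r^*}+\beta e^{\lambda_+(r)\delta}e_r^+ . \tag{9}
$$

The functions $\alpha$ and $\beta$ are holomorphic. By Gronwall's inequality they are bounded by $e^{C|r|}$, and so is $S_r$ on $[0,l]\times I$.

The next lemma is a counterpart of a familiar fact of scattering theory [10]: nontrivial reflectionless potentials do not have compact support.

**Lemma 2.** *For every flow change, $\beta\not\equiv0$.*

*Proof.* Suppose that $\beta\equiv0$.

*Step 1: $w_-=w_+$.* For small $s\ne0$, the vector $\Phi(d,0;\sigma_-(s))(1,s)^T$ is an eigenvector of $w_+H-\sigma_-(s)D$. By the identity theorem, this holds for all $s\neq0$. Both entries of such an eigenvector are nonzero. It is therefore a multiple of $(1,\tilde s(s))^T$, where $\tilde s$ is holomorphic on $\mathbb C\setminus\{0\}$ and $\sigma_+(\tilde s)=\sigma_-(s)$.

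This equation gives $|\tilde s|\le C(|s|+1/|s|)$. Since $\tilde s=r^*\to0$ as $s\to0$, it follows that $\tilde s=cs$. Comparing coefficients yields $w_+c=w_-=w_+/c$. Thus $c=1$ and $w_-=w_+=:w_0$.

*Step 2: growth in $s$.* Write $\zeta,\lambda,\sigma$ for the values at $s$ and $w_0$. By Step 1, there is a scalar $\gamma(s)$ such that, for $0\le x\le d$,

$$
Z(x,s):=e^{-\lambda x}\Phi(x,0;\sigma)\begin{pmatrix}1\\s\end{pmatrix}
=\gamma(s)e^{\lambda(d-x)}\Phi(x,d;\sigma)\begin{pmatrix}1\\s\end{pmatrix}.
$$

Both expressions are estimated with the asymptotic formula (A.2) of the Appendix.

As $s\to0$, one has $\lambda=-\sigma+O(1)$. For $\operatorname{Re}\sigma\le0$, the first expression is $O(1)$. For $\operatorname{Re}\sigma\ge0$, the second is $O(|\gamma|)$, and its first entry at $x=0$ gives
$$1=\gamma e^{\zeta d}\big(e^{h_1\Theta(d)}+o(1)\big).$$
Hence $Z=O(1)$ in both cases.

As $s\to\infty$, one has $\lambda=O(1)$. For $\operatorname{Re}\sigma\ge0$, the first expression is $O(|s|)$. For $\operatorname{Re}\sigma\le0$, the second is $O(|\gamma s|)$, and its second entry at $x=0$ gives
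$$1=\gamma e^{\lambda d}\big(e^{b\Theta(d)}+o(1)\big).$$
Hence $Z=O(|s|)$ in both cases. By Liouville's theorem, $Z(x,\cdot)$ is a polynomial of degree at most one.

*Step 3: comparison of coefficients.* The function $Z$ satisfies $Z'=(wH-\operatorname{diag}(\zeta,\lambda))Z$. The coefficient of $s^2$ in the first row and that of $s^{-1}$ in the second show that $Z=(c_1(x),\,s\,c_2(x))^T$. The coefficient of $s$ in the first row and the constant term in the second then give

$$
wc_2=w_0c_1,\qquad wc_1=w_0c_2\qquad\text{a.e. on }[0,d].
$$

Since $Z\ne0$, this forces $w=w_0$ almost everywhere, a contradiction. ∎

### 3.3 Construction of the input

Small errors have to be carried through the flow change without losing their analyticity.

**Lemma 3.** *For each $\rho\ge1$ there are constants $\rho'\ge1$ and $C_\rho$ with the following property. A profile $q$ with $[q]^-_\rho\le1$, given at $\xi_*\in\{\xi_0,-l\}$, is led by an input with $\|u\|_\infty\le C_\rho$ to a profile $f$ at $\xi_1$ with $[f]^+_{\rho'}\le C_\rho$.*

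*Proof.* Represent $q$ by (6) on a fixed circle of radius $R\ge2\rho$. Choose $R$ so large that the two roots of $\sigma_+(\cdot)=\sigma_-(r)$ stay at distance at least one from each other.

The solution of (7) with $\sigma=\sigma_-(r)$ and $Y(0)=e^{-\lambda_-(r)\xi_*}(1/r,1)^T$ has the profile $e_r^-$ at $\xi_*$. For $x\ge d$, it is a combination of two modes whose parameters and coefficients are bounded uniformly on the circle. Superposition of these solutions proves the claim. ∎

Let $\rho_1$ be the value of $\rho'$ for $\rho=1$, and put $\beta_R=\min_{|r|=R}|\beta(r)|$.

**Lemma 4.** *For each $\rho\ge\rho_1$ there is a constant $K=K_\rho\ge1$ with the following property. Suppose that $R$ and an integer $n$ satisfy*

$$
K\le R\le n,\qquad \beta_R\ge(K/R^2)^n. \tag{10}
$$

*Then every $f$ with $[f]_\rho^+\le1$ is reached from zero on $I$ by an input with $\|u\|_\infty\le(Kn)^n$.*

*Proof.* Take $K\ge\max\{R_0,2A\rho,AC_0\}$. The constants $C$ below may depend on $\rho$, but not on $K$, $R$ or $n$.

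*Step 1: the first coefficients.* Lemma 1 on $[d,\xi_1]$ leads from zero to $f-f^{(1)}$, where $[f^{(1)}]^+_{R/2}\le(C/R)^n$. The input is bounded by $(Cn)^n$.

*Step 2: conversion.* Integrate the solutions $S_r$ over $|r|=R$ against

$$
\frac{(f^{(1)})^\sharp(r)}{\beta(r)e^{\lambda_+(r)\delta}}\,\frac{dr}{2\pi ir}.
$$

By (6) and (9), the result is a solution leading from a profile $q$ at $-l$ to $f^{(1)}+f^{(2)}$ at $\xi_1$. Here $q$ is a superposition of the $e^-_s$, and $f^{(2)}$ is one of the $e^+_{r^*}$. Since $e^{CR}\le e^{Cn}$,

$$
\|u\|_\infty,\quad[q]^-_{C_0/R},\quad[f^{(2)}]^+_{C_0/R}\ \le\ N:=(C/R)^n/\beta_R .
$$

*Step 3: the remaining modes.* Apply Lemma 1 with the radius $C_0/R\ge1/n$. On $[\xi_0,-l]$ it leads from zero to $q-q^{(1)}$, and on $[d,\xi_1]$ from zero to $f^{(2)}-f^{(3)}$. Both inputs are bounded by $(Cn/R)^nN$, and

$$
[q^{(1)}]_1^-,\quad[f^{(3)}]_1^+\ \le\ (C/R)^nN .
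$$

Lemma 3 leads from $q^{(1)}$ at $-l$ to a profile $f^{(4)}$. Its input and $[f^{(4)}]^+_{\rho_1}$ are also bounded by $(C/R)^nN$.

*Step 4: iteration.* Subtracting the last solution from that of Step 2 gives a solution from $q-q^{(1)}$ to $f^{(1)}+f^{(2)}-f^{(4)}$. Precede it by the solution on $[\xi_0,-l]$, add that of Step 1, and subtract the one ending at $f^{(2)}-f^{(3)}$. The result leads from zero to $f+f^{(3)}-f^{(4)}$. By (10),

$$
[f^{(3)}-f^{(4)}]_\rho^+\le\frac{(C/R^2)^n}{\beta_R}\le\Big(\frac CK\Big)^n,\qquad
\|u\|_\infty\le(Cn)^n\Big(1+\frac{R^{-2n}}{\beta_R}\Big)\le2(Cn)^n .
$$

For large $K$, the error is at most $1/2$. Repeat the construction for the error, on the same window, and sum the geometric series. By (4), the resulting input reaches $f$ exactly. Its norm is at most $4(Cn)^n\le(Kn)^n$. ∎

**Theorem 1.** *For every flow change and every $\delta>0$, any profile of exponential type at $\xi_0$ can be led to any other at $\xi_1$ by a bounded input. In particular, the pipe can be transferred exactly from any steady state for $w_-$ to any steady state for $w_+$ within the throughput $2l+d+2\delta$.*

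*Proof.* By Lemma 3 and linearity, the initial profile may be taken to be zero. By Lemma 2, there is $R>K$ with $\beta_R>0$. Since $K/R^2<1$, condition (10) holds for large $n$, and Lemma 4 applies.

If the final profile is steady and the input is held at the corresponding value for $\xi>\xi_1$, the whole pipe is steady from $x=\xi_1+l$ on. ∎

## 4. Input Amplitude for Small Flow Changes

Let $w=w_0+\varepsilon\varphi$, where $\varphi$ is bounded, measurable and not almost everywhere zero. Assume that $\varphi$ equals a constant $\varphi_-$ for $x<0$ and vanishes for $x>d$.

Fix the window $I$ and two inlet temperatures $u_-\neq u_+$. Let $J(\varepsilon)$ be the infimum of $\|u\|_{L^\infty(I)}$ over all transitions between the corresponding steady states. In this section, constants may also depend on $\varphi$ and $u_\pm$.

The conversion coefficient is of order $\varepsilon$, which suggests an amplitude of order $1/\varepsilon$. Much less is needed, because only the far tail of the target has to be produced by conversion.

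**Theorem 2.** *As $\varepsilon\downarrow0$,*

$$
J(\varepsilon)=\varepsilon^{-1/2}\exp\left(O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\right).
$$

*Proof. Step 1: linearization.* The coefficient $\beta$ is holomorphic in $\varepsilon$ on a fixed complex disc. It is bounded there by $e^{C|r|}$ and vanishes at $\varepsilon=0$. Thus

$$
|\beta(r)-\varepsilon\dot\beta(r)|\le\varepsilon^2e^{C|r|}, \tag{11}
$$

where $\dot\beta$ is the derivative at $\varepsilon=0$.

Let $Y$ belong to $S_r$, and put $y=(-r^*,1)Y$. By (7) and (8), with $\lambda=\lambda_+$,

$$
y'=\lambda(r)y+\varepsilon\varphi\,(-r^*,1)HY,\qquad y(d)=(1-r^*/r)\beta .
$$

At $\varepsilon=0$, one has $Y=e^{\lambda(r^*)x}(1,r^*)^T$. Define

$$
Q=(-r^*,1)H\begin{pmatrix}1\\r^*\end{pmatrix}=h_2+O(1/|r|),\qquad \nu=\lambda(r^*)-\lambda(r)=-w_0(h_1r+h_2/r).
$$

For $x<0$ one also has $y'=\lambda_-(s)y$, whence $y(0)=\varepsilon\varphi_-Q/\nu+O(\varepsilon^2)$. Integration over $[0,d]$ gives

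$$
\dot\beta(r)=\frac{Q\,e^{\lambda(r)d}}{(1-r^*/r)\,\nu}\,F(\nu),\qquad F(\nu)=\varphi_-+\nu\int_0^de^{\nu x}\varphi(x)\,dx .
$$

The function $F$ is entire, of exponential type and not identically zero.

*Step 2: upper bound.* The minimum modulus theorem [11, Ch. I, Theorem 11] has the following consequence for such a function. For each $\eta>0$ there is $C_\eta$ such that, for all $\Lambda\ge1$, the bound $|F|\ge e^{-C_\eta\Lambda}$ holds on $|\nu|\le\Lambda$ outside discs whose radii sum to at most $\eta\Lambda$.

For large $|r|$ and $|r'|$, one has $|\nu(r)-\nu(r')|\ge c|r-r'|$. With $\Lambda=Cn$ and small $\eta$, the exceptional discs therefore exclude only a part of the radii $R\in[n/2,n]$. For every large $n$, some $R$ in this range consequently satisfies $|\dot\beta|\ge e^{-C_1n}$ on $|r|=R$.

Fix $B\ge1$, and let $n$ be the least positive integer with $n^{2n}\ge B^n/\varepsilon$. Then

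$$
n\sim\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)},\qquad \varepsilon^{-1/2}\le n^n\le C^n\varepsilon^{-1/2}. \tag{12}
$$

In particular, $\varepsilon e^{Cn}\to0$ for every fixed $C$. Let $K$ belong to $\rho_1$ in Lemma 4, and take $B=8Ke^{C_1}$. For small $\varepsilon$, (11) yields

$$
\beta_R\ge\tfrac12\varepsilon e^{-C_1n}\ge(4K/n^2)^n\ge(K/R^2)^n .
$$

The steady profiles have $[\,\cdot\,]_1^\pm\le|u_\pm|$. Lemmas 3 and 4 hence give $J\le C(Kn)^n\le C^n\varepsilon^{-1/2}$.

*Step 3: lower bound.* Let $u$ perform the transition, and put $U=1+\|u\|_\infty$. Apply the same input at the constant flow $w_0$, starting from its steady state for $u_-$. The final profile is $u_-r_0e_{r_0}+g$, where $|g_j|\le C^{j+1}U/j!$ by (5). By the Lipschitz dependence on $w$, the function

$$
E(z)=e^{h_1w_0z}\big(g(z)-(u_+-u_-)r_0e_{r_0}(z)\big)
$$

satisfies $\|E\|_\infty\le C\varepsilon U$. The mean value theorem for the $n$-th difference with step $l/n$ provides a point $z\in[0,l]$ with $|E^{(n)}(z)|\le(2n/l)^nC\varepsilon U$. On the other hand,

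$$
\frac{E^{(n)}(z)}{(h_1w_0)^n}=\sum_{j\ge0}g_{n+j}\frac{(h_1w_0z)^j}{j!}-(u_+-u_-)r_0^{n+1}e^{h_1w_0r_0z},
$$

and the sum is bounded by $C^nU/n!$. Consequently,

$$
1\le C^nU\,(n^{-n}+\varepsilon n^n).
$$

With $n$ as in (12), this gives $U\ge C^{-n}\varepsilon^{-1/2}$. ∎

## 5. Particular Flow Regimes

### 5.1 Flow rates with jumps

Smoothness of the flow change plays no role in Theorems 1 and 2. It becomes decisive when arbitrary states are to be reached. Put $t_0=\Theta(\xi_0)$ and $t_1=\Theta(\xi_1+l)$.

**Theorem 3.** *Consider a flow change of bounded variation. Inputs in $L^2$ transfer every state $(T_{\rm m},T_{\rm w})\in L^2(0,l)\times H^1(0,l)$ at $t_0$ to every such state at $t_1$ if and only if $v$ has a jump.*

*Proof. Step 1: reduction to profiles.* The state at $t_0$ determines the solution on the triangle $x\ge\xi_0$, $\xi\le\xi_0$. By backward integration, the state at $t_1$ determines the solution, including an $L^2$ input, on the triangle $\xi\ge\xi_1$, $x\le\xi_1+l$.

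The flow is constant on each triangle, and $M$ is the sum of an $L^2$ function of $\xi$ and a bounded function that is Lipschitz in $z$. Integrating $\partial_\xi P=k_2M$ across the triangle thus changes $P$ by an $H^1$ function of $z$. Hence the stated controllability is equivalent to the controllability of (2) on $I$ between profiles in $H^1$.

*Step 2: principal part.* Put $V=M(0,\cdot)$ on $I$, extended by zero. By (3),

$$
P(z,\xi_1)=P(z,\xi_0)+\int_Ik_2(\xi+z)V(\xi)\,d\xi+\int_Ik_2(\xi+z)\int_0^zk_1(\xi+z')P(z',\xi)\,dz'\,d\xi .
$$

The last term is Lipschitz in $z$, by (4) and the bounded variation of $k_2$. The measure $dk_2$ is the sum of a locally bounded density and

$$
\mu=h_2e^{(b-h_1)\Theta}\,dw ,
$$

which is supported in $[0,d]$. Profiles in $H^1$ therefore remain in $H^1$, and the initial profile may be taken to be zero. Then

$$
\partial_zP(\cdot,\xi_1)=\mathcal TV+\mathcal KV,\qquad \mathcal TV(z)=\int V(x-z)\,d\mu(x).
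$$

The operator $\mathcal K$ is bounded from $L^2(I)$ to $L^\infty(0,l)$, and thus Hilbert–Schmidt as an operator into $L^2(0,l)$. Since $[-l,d]\subset I$, the adjoint $\mathcal T^*$ is an untruncated convolution up to reflection, and

$$
2\pi\|\mathcal T^*g\|^2=\int_{\mathbb R}|\hat\mu(k)|^2|\hat g(k)|^2\,dk . \tag{13}
$$

Wiener's argument applies uniformly in $k_0$. By dominated convergence, as $\Lambda\to\infty$,

$$
\frac1{2\Lambda}\int_{k_0-\Lambda}^{k_0+\Lambda}|\hat\mu|^2\,dk
=\iint e^{-ik_0(x-y)}\frac{\sin\Lambda(x-y)}{\Lambda(x-y)}\,d\mu(x)\,d\mu(y)\longrightarrow\sum_x\mu(\{x\})^2 . \tag{14}
$$

*Step 3: a jump suffices.* If $\mu$ has an atom, then (14) and the boundedness of $\hat\mu$ show that $\Omega=\{|\hat\mu|\ge c\}$ is thick for some $c>0$. This means that its intersections with all intervals of some fixed length have measure bounded below.

The Logvinenko–Sereda theorem [12] states that, for a thick set, $\int_\Omega|\hat g|^2\ge c'\|g\|^2$ for all $g\in L^2$ supported in $[0,l]$. By (13), $\mathcal T^*$ is bounded below, so $\mathcal T$ is onto. The range of $\mathcal T+\mathcal K$ therefore has finite codimension.

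The reachable profiles thus form an operator range of finite codimension in $H^1$, which is necessarily closed. By Theorem 1 it contains all polynomials, so it equals $H^1$.

*Step 4: a jump is necessary.* Suppose that $\mu$ has no atom, and put $g_k(z)=e^{ikz}$ on $[0,l]$. By (13) and (14), the mean of $\|\mathcal T^*g_k\|^2$ over $k\in[\Lambda,3\Lambda]$ tends to zero. Since $g_k\rightharpoonup0$, also $\mathcal K^*g_k\to0$. Hence $(\mathcal T+\mathcal K)^*$ is not bounded below, and $\mathcal T+\mathcal K$ is not onto. ∎

*Remark.* For a single step, Theorem 3 requires a throughput slightly above $2l$, and this threshold is sharp. If the input starts from the zero state less than $l$ before the step, it affects a downstream part of the pipe only at constant flow. By (5), that part cannot reach a nonzero steady state. The same argument for an upstream part shows that a nonzero steady state cannot be brought to zero less than $l$ after the step.

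### 5.2 Periodic flow rates

By Theorem 1, one period of a sinusoidal pulsation permits a transition. A pulsation that is never switched on or off does not.

**Proposition 1.** *Let $v$ be positive, real-analytic and periodic, with throughput $\Lambda$ per period. Consider a solution of (2) with locally square-integrable input. If it is $\Lambda$-periodic for large negative and for large positive $\xi$, then it is $\Lambda$-periodic throughout.*

*Proof.* Subtracting the shifted solution gives a solution that vanishes for $\xi$ outside some interval $[\xi',\xi'']$. It must be shown to vanish identically.

Eliminating $p$ turns (2) into a linear differential equation for $z\mapsto m(z,\cdot)\in L^2(\xi',\xi'')$. Its coefficient is a bounded operator, analytic and periodic in $z$. The solution therefore extends analytically to all real $z$, with at most exponential growth. The identity $p(z,\xi'')=0$ persists by analyticity. Hence extension by zero gives a solution on the whole plane, and

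$$
Y(x,\sigma)=\int_{\mathbb R}e^{-\sigma z}\,(m,p)^T(z,x-z)\,dz
$$

is entire in $\sigma$ and solves (7). For real $\sigma$ and $x\ge0$, it satisfies $|Y|\le C_\sigma e^{(C-\sigma)x}$.

By (A.1), the matrix $\Phi_\sigma=\Phi(\Lambda,0;\sigma)$ has positive entries for real $\sigma$, and its Perron eigenvalue is at least $e^{-b\Theta(\Lambda)}$. For large $\sigma$, the decay of $Y$ forces $Y(0,\sigma)$ into the other eigenspace. By the identity theorem, $Y(0,\sigma)$ and $\Phi_\sigma Y(0,\sigma)$ are linearly dependent for all complex $\sigma$.

Suppose that $Y(0,\cdot)\not\equiv0$. The corresponding eigenvalue $\chi(\sigma)$ is meromorphic and bounded by $\|\Phi_\sigma\|$. It is thus entire and of exponential type. It has no zeros because $\Phi_\sigma$ is invertible, so $\chi=e^{c_0+c_1\sigma}$.

Then $\operatorname{tr}\Phi_\sigma=\chi+\det\Phi_\sigma/\chi$ is a finite sum of exponentials. By (A.1), so is $\int e^{-\sigma a}\operatorname{tr}G(a)\,da$. This sum tends to zero in both directions of the imaginary axis and must therefore vanish identically, which contradicts its positivity at $\sigma=0$. Hence $Y\equiv0$, and the solution vanishes. ∎

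### 5.3 Exponential ramps without heat loss

If the flow may be designed, transitions can be faster and fully explicit. Let $h_3=0$ and

$$
v(t)=v_0e^{-h_1t/n}\qquad\text{while } 0\le x\le l+\delta,
$$

where the integer $n$ is so large that $X=nv_0/h_1>l+\delta$. With $y=X-\xi-z$, one has $h_1w=n/y$. Then (2) is an Euler–Poisson–Darboux system in one of its classical finitely solvable cases [13]. Substitution shows that

$$
p=\sum_{j<n}a_j(\xi)y^j,\qquad m=\sum_{j<n}\frac{n}{n-j}a_j(\xi)y^j+a_n(\xi)y^n
$$

is a solution whenever $a_j'=\kappa_ja_{j+1}$ for $j<n$, where

$$
\kappa_j=(j+1)\Big(1+\frac{nh_2}{(n-j-1)h_1}\Big)\quad(j<n-1),\qquad \kappa_{n-1}=\frac{nh_2}{h_1}.
$$

For this ramp and a uniform initial temperature, the filter of [1] thus reduces exactly to order $n$.

The function $a_0$ is free and determines all other coefficients. Choose it smooth, equal to $u_-$ for $\xi\le0$ and equal to $u_+$ for $\xi\ge\delta$. The input $u=m(0,\cdot)$ then changes the uniform temperature of the pipe from $u_-$ to $u_+$ within the throughput $l+\delta$. No flow achieves this within a throughput below $l$, because the input has not yet reached the outlet.

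## 6. Conclusion and Further Work

### 6.1 Conclusion

For model (1), the obstruction to finite-time transitions between steady states disappears under every flow change of finite duration. The change converts modes that the inlet can cheaply approximate into modes that it cannot. The amplitude exponent $-1/2$ does not depend on the shape of the change. For changes of bounded variation, exact controllability in $L^2\times H^1$ is decided by the presence of a jump.

### 6.2 Further work

The results are analytical. The constants have not been evaluated, and no constraints on the inlet temperature have been imposed. Velocity-dependent heat transfer and the radially resolved wall of [1] are not covered. The latter has infinitely many components of zero speed, and it remains open whether any flow history lets it settle in finite time.

## Appendix A. Asymptotics of the transition matrix

Let $x>y$ and $\theta=\Theta(x)-\Theta(y)$. Expand the solution of (7) in powers of the off-diagonal part of $wH$. The term of order $k\ge1$ is an integral over $y<x_1<\dots<x_k<x$.

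Each nonzero entry of the integrand is a positive function bounded by $C^k$, multiplied by $e^{-\sigma a}$. Here $a\in[0,x-y]$ is the total length of the subintervals assigned to the first component. It is a nonconstant affine function of $(x_1,\dots,x_k)$. Taking $a$ as one integration variable and summing over $k$ gives

$$
\Phi(x,y;\sigma)=\begin{pmatrix}e^{-\sigma(x-y)-h_1\theta}&0\\0&e^{-b\theta}\end{pmatrix}+\int_0^{x-y}e^{-\sigma a}G(a)\,da . \tag{A.1}
$$

The entries of $G$ are nonnegative, integrable and not almost everywhere zero. Approximating $G$ in $L^1$ by smooth functions and integrating by parts yields

$$
\Phi(x,y;\sigma)=\begin{pmatrix}e^{-\sigma(x-y)-h_1\theta}&0\\0&e^{-b\theta}\end{pmatrix}+o\big(1+|e^{-\sigma(x-y)}|\big) \tag{A.2}
$$

as $|\sigma|\to\infty$, uniformly in $\arg\sigma$. Since $\det\Phi=e^{-\sigma(x-y)-(h_1+b)\theta}$, Cramer's rule shows that (A.2) also holds for $x\le y$.
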